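# An Approximation Scheme for Restless Bandits with Two-State Markov Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quality of an action often drifts while the learner is not looking at it. The basic model of this phenomenon is the feedback bandit: each arm is a positively correlated two-state Markov chain, whose state is seen only when the arm is pulled. The best known polynomial-time policies collect about half of the optimal average reward, and the relaxation on which they rely cannot certify more than a fraction $1-1/e$. We give a polynomial-time approximation scheme. For every $\varepsilon>0$, it computes a cyclic policy that collects a fraction $1-\varepsilon$ of the reward of the optimal adaptive policy, with no restriction on mixing times or on the spread of the rewards. We also show that no such scheme exists for arbitrary finite chains, unless P = NP.

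## 1 INTRODUCTION

Many applications of multi-armed bandits involve actions whose value changes on its own. A wireless channel alternates between free and busy periods, and a transmitter only learns about the channel it tries (Liu and Zhao, 2010). A user's interest in a topic comes and goes, and a recommender only learns about the topic it proposes. In both cases, observations grow stale. Even a learner who knows the dynamics must keep dividing its time between using the arms it believes to be good and checking on the others.

The feedback bandit of Guha and Munagala (2007), also known as the problem of sensing Gilbert–Elliott channels, is the simplest model of this trade-off. Guha et al. (2010) showed how to collect a fraction $1/(2+\varepsilon)$ of the optimal average reward in polynomial time. To our knowledge this is the best published guarantee, and it has remained open whether the optimum can be approached arbitrarily well.

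In this work, we show that it can. Given an instance of bit size $N$, we compute in time $N^{\mathrm{poly}(1/\varepsilon)}$ a policy whose average reward is at least $(1-\varepsilon)\mathrm{OPT}$. The exponent is large, so this is a result about approximability and not a practical algorithm.

**Technical contributions.** Our analysis has three steps: (1) we build a fully observed Markov decision process (MDP) of polynomial size, called the proxy; (2) we show that the proxy can imitate any bandit policy; (3) we show that a bandit policy can imitate the proxy.

The main obstacle is that arms live on many time scales, so that no short memory suffices. We charge each reward to the pull that first found the arm in its current good period. Arms for which this charge is large can be monitored almost for free. For the other arms, each round creates a bounded expected value. We can therefore sacrifice a small fraction of the rounds, and remember only a constant number of good arms.

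It remains to remember when each of the many bad arms was last pulled. We group the arms into logarithmically many classes, and replace these delays with a constant number of small randomized counters per class. The product of all these state spaces is still polynomial.

**Related works.** Restless bandits were introduced by Whittle (1988) and are PSPACE-hard in general (Papadimitriou and Tsitsiklis, 1999). For feedback bandits, the myopic policy is optimal when the arms are identical (Ahmad et al., 2009), and Whittle's index has a closed form (Liu and Zhao, 2010). The guarantees of Guha and Munagala (2007) and Guha et al. (2010) are proved against Whittle's relaxation, which we cannot use (Example 1). Regret bounds against the optimal policy (Ortner et al., 2012; Wang et al., 2020) rely on solving exponentially large MDPs or on a planning oracle.

When rewards are deterministic functions of the delays, approximation schemes are known for concave functions (Kleinberg and Immorlica, 2018) and for pinwheel scheduling (Kleinberg and Mishra, 2026). Constant factors are known for monotone functions (Papadigenopoulos et al., 2022; Foussoul et al., 2023). Unlike ours, these planning problems require no reaction to observations.

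Our proofs use several known devices. Cutting time into blocks, and writing off the rewards that depend on the incoming state, appears in Laforgue et al. (2022) for deterministic states. Policies that follow a simulated system appear in Foussoul et al. (2023) and Hong et al. (2023). Probabilistic counters go back to Morris (1978). Spending a constant number of bits on each of logarithmically many classes is familiar from Chekuri and Khanna (2005).

## 2 FEEDBACK BANDITS

It is convenient to generate the chains from independent marks.

**Definition 1 (Feedback bandit).** There are $K$ arms, with rational parameters $\lambda_i\in(0,1]$, $\pi_i\in(0,1)$ and $r_i>0$. In each round, independently, arm $i$ receives a *mark*. With probability $1-\lambda_i$ the mark is blank. Otherwise it is a *refresh*, with value $1$ with probability $\pi_i$ and value $0$ otherwise. All arms are refreshed in the first round. The state $X_i(t)$ is the value of the latest refresh.

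Thus $X_i$ is the stationary chain that goes from $0$ to $1$ with probability $\alpha_i=\lambda_i\pi_i$, and from $1$ to $0$ with probability $\beta_i=\lambda_i(1-\pi_i)$. This covers all $\alpha_i,\beta_i>0$ with $\alpha_i+\beta_i\le1$. In each round $t$:

1. the learner pulls at most one arm $a_t$;
2. it observes $X_{a_t}(t)$ and collects $r_{a_t}X_{a_t}(t)$.

Policies may toss coins of rational bias. Let $\mathrm{OPT}_T$ be the largest expected reward over $T$ rounds, and let $\mathrm{OPT}=\limsup_T\mathrm{OPT}_T/T$. Then

$$\max_i\pi_ir_i\le\mathrm{OPT}\le K\max_i\pi_ir_i. \tag{1}$$

A policy is *cyclic* if it repeats the same finite-horizon policy on consecutive blocks, forgetting everything between them. By stationarity, all blocks have the same expected reward. In particular, $\mathrm{OPT}=\sup_T\mathrm{OPT}_T/T$.

**Example 1 (Guha et al., 2010).** Whittle's relaxation allows one pull per round on average. Take $r_i=1$, $\pi_i=1/K$ and $\lambda_i\to0$. The relaxation monitors all arms at negligible cost and pulls each of them while it is good, so its value tends to $1$. However, $\mathrm{OPT}\le1-(1-1/K)^K$, which tends to $1-1/e$. No comparison with this relaxation can prove a better ratio.

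### 2.1 Hardness for Larger Chains

The restriction on the chains cannot simply be dropped. Proofs not given in the main text are in Appendix A.

**Proposition 1.** *Suppose that the arms are arbitrary independent finite Markov chains with given initial distributions, and that a pull reveals the state, which determines the reward. For every $\gamma>0$, approximating $\mathrm{OPT}$ within a factor $1-1/e+\gamma$ is NP-hard.*

### 2.2 Two Key Lemmas

Both lemmas below also hold, with the same proofs, if additional refreshes are forced at prescribed rounds.

**Lemma 1.** *Suppose that a pull also reveals all past marks of the pulled arm. Any $T$-round policy using this feedback can be implemented without it, with the same expected reward and an overhead polynomial in $T$ and $N$.*

*Proof.* When arm $i$ is pulled at $t$, having last been pulled at $s$, sample its marks on $(s,t]$ from their conditional law given $X_i(s)$ and $X_i(t)$. For a first pull, condition on $X_i(t)$ only. With real or sampled marks, the law of the next observation given the history depends only on the time and value of the last observation of that arm. By induction, the pulls, observations and reported marks have the same joint law in both systems. ∎

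A *spell* of an arm starts at a refresh and ends just before the next one. It is *good* if the state is $1$. The *age* $g_i(t)$ is the number of rounds since the latest refresh. A pull *discovers* a good spell if it is the first pull of that arm during the spell.

If arm $i$ was last pulled at $s$, a pull at $t$ makes a discovery with conditional probability

$$q=\pi_i\big(1-(1-\lambda_i)^{t-s}\big), \tag{2}$$

and $q=\pi_i$ for a first pull. Counting round $t$, the spell then lasts at most $1/\lambda_i$ rounds in expectation. This motivates defining the *yield* of arm $i$ as

$$w_i=\pi_ir_i/\lambda_i .$$

**Lemma 2.** *Let $S$ be a set of arms with yields at most $w$, and let $R_t=\mathbb I\{a_t\in S\}\,r_{a_t}X_{a_t}(t)$. Every policy satisfies*

$$\mathbb E\sum_{t\le T}R_t\le wT\qquad\text{and}\qquad\mathbb E\sum_{t\le T}R_t\big(1+\lambda_{a_t}g_{a_t}(t)\big)^2\le11wT .$$

*Proof.* Weight each reward by a nonnegative nondecreasing function $f$ of the age, and charge it to the pull that discovered its spell. Given the past, a pull of $i$ discovers a spell of age at least $u$ with probability at most $\pi_i(1-\lambda_i)^u$. That spell is still running $k$ rounds later with probability at most $(1-\lambda_i)^k$.

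The expected charge is therefore at most $w_i\,\mathbb Ef(U+U')$, where $U,U'$ are independent geometric variables on $\{0,1,\dots\}$ with parameter $\lambda_i$. Take $f=1$ and $f(g)=(1+\lambda_ig)^2$. Since $\lambda_iU$ has mean and variance at most $1$, the second expectation is at most $3^2+2$. ∎

## 3 PROPOSED APPROACH

Let $\varepsilon$ be a sufficiently small power of $1/2$, and set

$$\delta=\varepsilon^9,\quad W=\varepsilon^{-8},\quad M=\delta^{-2},\quad H=\delta^{-5},\quad d=KH,\quad L=KM .$$

We often use the identity $\delta W=\varepsilon$. The notation $O(\cdot)$ hides only universal constants. We fix a scale $B\ge\max_i\pi_ir_i$ and divide all rewards by $B$, so that $\pi_ir_i\le1$. The scale is chosen in the proof of Theorem 1.

**Preprocessing.** Delete the arms with $r_i<\varepsilon$, those with $w_i<\varepsilon$, and those with both $w_i\le W$ and $\lambda_i<\delta/K$. A remaining arm is

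- *watched* if $w_i>W$;
- *fast* if $w_i\le W$ and $\lambda_i>\delta^4$;
- *slow* if $w_i\le W$ and $\lambda_i\le\delta^4$.

For slow arms, round $\lambda_i$, $\pi_i$ and $r_i$ up to integer powers of $1+\delta$. We call the result the *prepared instance*. Since $\pi_i=w_i\lambda_i/r_i$, its slow arms satisfy

$$\delta/K\le\lambda_i\le2\delta^4,\qquad\pi_i\le2\delta^3,\qquad r_i\ge\varepsilon,\qquad\varepsilon/2\le w_i\le2W. \tag{3}$$

**Lemma 3.** *The prepared instance has optimal average reward at least $\mathrm{OPT}-O(\varepsilon)$. Any $T$-round policy for it can be run on the original instance, with polynomial overhead and an expected loss of $O(\varepsilon T)$.*

A slow arm is *ordinary* if $r_i\le\delta^{-4}$, and a *jackpot* otherwise. We group ordinary arms into *classes* according to $(\lambda_i,w_i,r_i)$, and jackpots according to $(\lambda_i,w_i)$. Class $c$ has $n_c$ arms, and its common parameters carry the subscript $c$. These parameters are powers of $1+\delta$, so by (3) there are at most $\mathrm{poly}(1/\varepsilon)\log(2K)$ classes.

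Sort the watched arms by decreasing reward. Let $\mathcal C$ be the shortest prefix with $\sum\pi_ir_i\ge1/\varepsilon$, or the whole list if there is no such prefix. Then

$$\sum_{i\in\mathcal C}\pi_ir_i\le\frac2\varepsilon,\qquad\sum_{i\in\mathcal C}\pi_i\le\frac2{\varepsilon^2},\qquad\sum_{i\in\mathcal C}\lambda_i\le2\varepsilon^7. \tag{4}$$

**Approximation.** The *proxy* is an MDP with horizon $d$. In each round, it either idles or takes one of the actions described below. Its state has four components.

1. *Watched arms.* The proxy sees a set $G_t\subseteq\mathcal C$ of at most $M$ good arms, with $G_0=\emptyset$. At the start of round $t$, the arms of $\mathcal C$ receive marks as in Definition 1. Arms marked $0$ are removed from $G_{t-1}$. Arms marked $1$ are added, unless the result would have more than $M$ elements, in which case none is added. *Collecting* an arm $i\in G_t$ pays $r_i$.

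2. *Fast arms.* Time is cut into *frames* of $H$ rounds. Fast arms evolve and can be pulled as in the bandit, except that they are all refreshed at the start of each frame. The state records the pulls and observations of the current frame.

3. *Leads.* There are $M$ slots, initially empty. Each can hold a *lead*, which stands for a discovered spell of an ordinary class $c$. At the start of each round after its creation, the lead dies with probability $\lambda_c$. *Collecting* a live lead pays $r_c$.

4. *Counters.* Each class $c$ has one counter for each integer index, initially zero. These counters regulate the last kind of action, searching, which we now define.

Let $E_c=\lfloor\delta/\lambda_c\rfloor$, so that $\delta/2\le\lambda_cE_c\le\delta$. The *epoch* of round $t$ for class $c$ is $e_c(t)=\lceil t/E_c\rceil$. Set

$$\theta_c=\min\{1,\delta^{-9}/n_c\},\qquad\varphi_c(k)=1-(1-\lambda_c)^{(k-1)E_c}\quad(1\le k\le M).$$

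A *search* $(c,k)$ in epoch $e$ stands for pulling an arm of class $c$ that was last pulled at least $k$ epochs ago. It obeys the following rules.

- It *claims* the indices $e-k+1,\dots,e$.
- It is available only if each of their counters is at most $(1+\delta^3)\theta_cn_c-1$. If $c$ is ordinary, a slot must also be free.
- A coin of bias $\theta_c$ is tossed. On heads, all the claimed counters increase by one.
- If $c$ is ordinary, the search succeeds with probability $\pi_c\varphi_c(k)$. It then pays $r_c$ and creates a lead.
- If $c$ is a jackpot class, the search pays $w_c\varphi_c(k)$ deterministically.

Let $V$ be the optimal expected total reward of the proxy.

**Lemma 4.** *The value $V$ and an optimal policy for the proxy can be computed in time $N^{\mathrm{poly}(1/\varepsilon)}$.*

*Proof.* In each round, the first three components take at most $(K+1)^{2M}(2K+1)^H$ values. Only the $M$ latest counters of a class matter, and each is at most $2\delta^{-9}$. Given the number of classes, the counters take $(2K)^{\mathrm{poly}(1/\varepsilon)}$ values.

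The transition probabilities are rational and computable in polynomial time. For $G_t$, this only requires the distribution of a sum of independent Bernoulli variables. Backward induction concludes the proof. ∎

**Proposition 2.** *If $\mathrm{OPT}\le1$, then $V\ge(\mathrm{OPT}-O(\varepsilon))\,d$.*

**Simulation.** The proxy has several advantages over a real learner. It observes watched arms and leads for free, it is paid for jackpots without spending time on them, and its counters only roughly enforce the delays. The next result shows that these advantages are worth little.

**Proposition 3.** *Given an optimal policy for the proxy, one can implement in polynomial time a policy for the prepared instance whose expected reward over $d+2L$ rounds is at least $(1-O(\varepsilon))V-O(\varepsilon d)$.*

Combining the two propositions gives our main result.

**Theorem 1.** *Given a feedback bandit of bit size $N$ and $\varepsilon\in(0,1)$, one can compute in time $N^{\mathrm{poly}(1/\varepsilon)}$ a cyclic policy and a number $v$ such that*

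$$(1-\varepsilon)\,\mathrm{OPT}\le v\le\text{average reward of the policy}\le\mathrm{OPT}.$$

*The block length depends only on $K$ and $\varepsilon$, and is $K\,\mathrm{poly}(1/\varepsilon)$. Each decision takes time $N^{\mathrm{poly}(1/\varepsilon)}$.*

*Proof.* Let $V_B$ be the value of the proxy at scale $B$. Note that $d+2L\le(1+\varepsilon)d$. By Proposition 3 and Lemma 3, there is a universal constant $C$ such that every scale yields a cyclic policy whose average reward, in the original units, is at least

$$v_B=B\big((1-C\varepsilon)V_B/d-C\varepsilon\big).$$

Try the scales $B=2^j\max_i\pi_ir_i$ for $j=0,\dots,\lceil\log_2K\rceil$, and keep the one with the largest $v_B$. By (1), some scale satisfies $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. For this scale, Proposition 2 gives $v_B\ge(1-O(\varepsilon))\mathrm{OPT}$. Lemma 4 bounds the running time, and it remains to divide $\varepsilon$ by a constant. ∎

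**Estimation.** Because the block length does not depend on the chains, the guarantee extends asymptotically to unknown dynamics.

**Corollary 1.** *Suppose that only the rewards $r_i$ are known. There is a learner that uses time $(N+\log t)^{\mathrm{poly}(1/\varepsilon)}$ in round $t$ and has expected reward at least $(1-\varepsilon)\mathrm{OPT}_T-o(T)$ on every instance.*

We do not know whether the running time can be made polynomial in $1/\varepsilon$, or whether Theorem 1 extends to all chains with a bounded number of states.

## A TECHNICAL PROOFS

### A.1 Proof of Proposition 1

Feige (1998) proved the following for every $\eta>0$. Given subsets of $\{1,\dots,u\}$ and an integer $k$, it is NP-hard to distinguish the case where some $k$ sets cover everything from the case where any $k$ sets cover at most $(1-1/e+\eta)u$ elements. We may assume that $k$ exceeds any given constant, since exhaustive search applies otherwise.

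Let $n=\lceil(1+\eta)k\rceil u$, and cut time into periods of $n+u$ rounds. For each set $S$, create $n$ arms. The state of an arm consists of the position in the period and a bit. The bit is redrawn at the start of each period, and equals $1$ with probability $1/u$. The arm pays $1$ at position $n+x$ if its bit is $1$ and $x\in S$, and it pays $0$ otherwise.

Suppose that a cover exists. For each of its sets in turn, pull new arms until a bit $1$ is found. By Chebyshev's inequality, this ends within $n$ rounds with probability at least $1-\eta$. A period then pays at least $(1-\eta)u$ in expectation.

In the other case, the number of distinct arms with bit $1$ pulled in a period is dominated by $\mathrm{Bin}(n+u,1/u)$. It is at most $(1+2\eta)k$ with probability at least $1-\eta$. By averaging over subfamilies of size $k$, that many sets cover at most $(1+2\eta)(1-1/e+\eta)u$ elements. A period thus pays at most this quantity plus $\eta u$ in expectation. Taking $\eta$ small concludes the proof. ∎

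### A.2 Proof of Lemma 3

Under any policy, each of the three deleted groups contributes at most $\varepsilon$ per round on average. This is immediate for the first group, and follows from Lemma 2 for the second. For the third, $\sum\pi_ir_i=\sum w_i\lambda_i\le\delta W$. A policy can simulate deleted arms internally, so deleting them costs at most $3\varepsilon$.

We treat the rounding in both directions at once. Consider a policy designed for a source instance, with parameters $(\lambda,\pi,r)$, that must run on a target instance. The parameters of slow arms differ by factors of at most $1+\delta$. Couple the marks round by round, using one common uniform variable to decide whether there is a refresh and another to decide its value. By Lemma 1, we can observe the target marks, sample the source marks conditionally on them, and feed the resulting states to the policy.

Given all the source marks, the target marks are independent. A source mark $1$ differs from its target mark with probability at most $2\delta$. A source blank differs with probability at most $\delta\lambda/(1-\lambda)\le2\delta\lambda$. Including the change in $r$, a source reward collected at age $g$ loses at most a fraction $3\delta(1+\lambda g)$ in expectation. By Lemma 2 and (3), the total loss is at most $66\,\delta WT=66\,\varepsilon T$. ∎

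### A.3 Proof of Proposition 2

Let $\mathcal G$ be the $d$-round problem on the prepared instance, with two changes. Fast arms are refreshed at the start of each frame, and the marks of watched arms are shown for free before each decision. We first show that $\mathcal G$ has value at least $(\mathrm{OPT}-O(\varepsilon))d$, and then imitate it in the proxy.

**Step 1: cutting time into blocks.** Take an optimal policy for the prepared instance over $nd$ rounds. Modify the instance by forcing a refresh of the fast arms every $H$ rounds, and of the slow arms every $d$ rounds, starting from round $1$. We can still run the policy, by Lemma 1. Indeed, replacing each forced mark after round $1$ with a blank, with probability $1-\lambda_i$, produces marks with the original law.

A simulated reward is lost only if a forced round has occurred since the start of its spell. Consider a pull of arm $i$ at round $t$, between consecutive forced rounds $t_-\le t<t_+$. Charging as in Lemma 2, the expected loss due to this pull is at most

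$$2W\big((1-\lambda_i)^{t-t_-+1}+(1-\lambda_i)^{t_+-t}\big).$$

For fast arms, this sums to at most $4W\delta^{-4}=4\varepsilon H$ per frame. For slow arms, it sums to at most $4WK/\delta\le\varepsilon d$ per block of $d$ rounds.

Now show the watched marks for free, which can only help. Given the states of the watched arms in the first round of a block, the arms' evolution in that block is independent of the past. These states are stationary. Within each block, the policy therefore acts as a randomized policy for $\mathcal G$. Letting $n\to\infty$ and using Lemma 3 proves the bound on the value of $\mathcal G$.

We now let the proxy simulate an optimal policy for $\mathcal G$. The proxy may use the marks that generated $G_1,\dots,G_t$, since it can sample them from their conditional law. Arms that are not represented in its state are simulated internally. Pulls of fast arms are copied, at no loss.

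**Step 2: watched arms.** Whenever the policy pulls a watched arm, the proxy collects the best arm of $G_t$, if there is one.

Suppose that $i\in\mathcal C$ is good at round $t$ but $i\notin G_t$. Then at least $M$ other arms of $\mathcal C$ were good at the latest refresh of $i$. By independence, Markov's inequality and (4),

$$\mathbb E\Big[\max_{i\in\mathcal C}r_iX_i(t)-\max_{i\in G_t}r_i\Big]\le\sum_{i\in\mathcal C}\pi_ir_i\cdot\frac{2}{\varepsilon^2M}\le\varepsilon,$$

where an empty maximum is zero.

Let $Q=\mathbb E\max_{i\in\mathcal C}r_iX_i(t)$. If $Q\ge1$, always collecting from $G_t$ gives $V\ge(1-\varepsilon)d$, and the proposition follows. Assume then that $Q<1$.

It remains to account for watched arms outside $\mathcal C$, if there are any. Let $r_*$ be the smallest reward in $\mathcal C$, and let $P=\prod_{i\in\mathcal C}(1-\pi_i)$. We have

$$Q\ge P\sum_{i\in\mathcal C}\pi_ir_i\ge P/\varepsilon\qquad\text{and}\qquad Q\ge(1-P)r_* .$$

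Hence $P\le\varepsilon$ and $r_*\le2$. A watched arm outside $\mathcal C$ pays at most $r_*$, so it beats $\mathcal C$ only when no arm of $\mathcal C$ is good. This costs at most $Pr_*\le2\varepsilon$ per round.

**Step 3: slow arms.** Suppose that the policy pulls arm $i$ of class $c$ at round $t$, having last pulled it at $s$. Let $k=\min\{M,e_c(t)-e_c(s)\}$, with $k=M$ for a first pull. Set $\varphi_c(0)=0$, and read a search with $k=0$ as idling. The probability $q$ in (2) satisfies

$$0\le q/\pi_i-\varphi_c(k)\le4\delta. \tag{5}$$

The lower bound holds because $t-s>(k-1)E_c$. For $k<M$, the upper bound follows from $t-s<(k+1)E_c$. For $k=M$, it follows from $(1-\lambda_c)^{(M-1)E_c}\le1/(\lambda_cE_c(M-1))\le4\delta$.

If $i$ is a jackpot, its observation is simulated internally, and the proxy requests the search $(c,k)$. If $i$ is ordinary, there are three cases.

- (a) The previous pull saw a good spell that is still running. Report $1$. If the spell is tied to a lead, collect that lead.
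- (b) The previous pull saw a good spell that has ended. Report an internal Bernoulli$(\pi_i)$ variable.
- (c) The previous pull saw $0$, or there was none. Request the search $(c,k)$. If it is available and succeeds, report $1$ and tie the new spell to the new lead. Otherwise, use an internal coin chosen so that the overall probability of reporting $1$ is $q$. This is possible by (5).

A tied spell ends when its lead dies. Any other discovered spell ends according to internal coins of bias $\lambda_i$. The observations thus have exactly their law in $\mathcal G$.

Call a round *exceptional* if case (b) occurs or the requested search is unavailable. Rewards of ordinary arms are lost only on untied spells. The expected reward charged to a jackpot pull is at most $w_cq/\pi_i$, while its search pays $w_c\varphi_c(k)$. By (5), the expected loss charged to a round is therefore at most $2W$ if it is exceptional, and at most $8\delta W$ otherwise. It suffices to show that there are $O(\delta d)$ exceptional rounds in expectation.

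- Case (b) occurs at most once per discovery, hence at most $2\delta^3d$ times in expectation.
- Each round creates an expected lead lifetime of at most $\pi_c/\lambda_c\le2W/\varepsilon=2/\delta$. All $M$ slots are thus full during at most $2\delta d$ rounds in expectation.
- For the counters, toss the coins of all rounds and classes in advance. The simulated trajectory of $\mathcal G$ has the same law given these coins, so it is independent of them. Fix this trajectory. Successive pulls of an arm request disjoint sets of indices, so each index is requested at most $n_c$ times. If $\theta_c=1$, no counter ever blocks a request. Otherwise, a given counter blocks a given request with probability at most
$$\mathbb P\big(\mathrm{Bin}(n_c,\theta_c)>(1+\delta^3)\delta^{-9}-1\big)\le4\delta^3,$$
by Chebyshev's inequality. A request involves at most $M$ counters, so it is blocked with probability at most $4\delta$.

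The total loss in Steps 2 and 3 is $O(\varepsilon d)$. ∎

### A.4 Proof of Proposition 3

Number the real rounds from $1-L$ to $d+L$. By Lemma 1, we may assume that pulls reveal marks. During rounds $1,\dots,d$, we run the proxy under its optimal policy, generating its transitions from real marks whenever possible.

**Reserved rounds.** For $i\in\mathcal C$, let $D_i$ be the largest power of two not exceeding $\min\{\varepsilon^2/\lambda_i,KW\}$. Let $D=\delta^{-3}$. We reserve one round in every $D_i$ for arm $i$, and one round in every $D$ for each slot. By (4), the total density is at most

$$4\varepsilon^5+2/W+M/D\le5\varepsilon^5 .$$

The periods are powers of two and the density is below one. Hence disjoint residue classes can be chosen greedily, in order of increasing period (Holte et al., 1989). We shift this schedule by a uniformly random offset, so that each round is reserved with probability at most $5\varepsilon^5$.

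**Assigning searches to arms.** A search of class $c$ *overflows* if one of its indices has already been claimed $n_c$ times. We assign every other search to an arm, using the best-fit rule for interval scheduling (Carlisle and Lloyd, 1995). Label each arm with the epoch of the last search assigned to it, initially $-\infty$. A search $(c,k)$ in epoch $e$ goes to an arm of class $c$ with the largest label not exceeding $e-k$.

Such an arm always exists. Suppose not. Then the smallest label $j$, held by some arm $x$, is among the indices claimed by the search. For each arm $y$, consider its first assigned search in an epoch $e'\ge j$, with parameter $k'$. If that search did not claim $j$, then $e'-k'\ge j$. At that time, $x$ already had label $j$ and was eligible, while $y$ had a smaller label. This contradicts the rule. So $j$ had been claimed $n_c$ times, and the current search overflows, a contradiction.

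The *window* of an assigned search at round $t$ is $(t-(k-1)E_c,\,t]$. It lies after the previous search assigned to the same arm. It also lies after round $1-L$, since $E_c\le K$. The search *hits* if the arm is refreshed in the window and the last such refresh has value $1$. For arm $i$, this has probability $\pi_i\varphi_c(k)$.

**The policy.** Below we call some rounds *busy* and some searches *spoiled*. A round is *withheld* if it is reserved or busy. A search is *executed* if it neither overflows nor is spoiled, and its round is not withheld. In a round that is not withheld, we pull the real arm corresponding to the action of the proxy, if there is one.

- *Watched arms.* Arm $i$ is pulled in its reserved rounds. The proxy uses $X_i(1-D_i)$ as its first refresh, and the real mark of round $t-D_i$ as its mark in round $t\ge2$. This information is available in time.

- *Fast arms.* When the proxy pulls a fast arm, it needs the marks of the current frame that it has not yet generated for this arm. The first mark of the frame is drawn internally. The others are copied from the real marks if the round is not withheld, and drawn internally otherwise.

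- *Ordinary arms.* An executed search succeeds if and only if it hits. The new lead is then *backed* by the assigned arm, which is pulled in the reserved rounds of its slot and when the lead is collected. Other searches, and the leads they create, use internal coins.

  A backed lead created at $t$ dies according to internal coins up to round $t+D$. At any later round $u$, it dies if and only if the real mark of round $u-D$ is a refresh. The reserved pulls reveal this mark in time.

  Consider a search assigned to arm $i$ at round $t$, the previous one being at round $s$. It is *spoiled* if an earlier lead backed by $i$ is alive at some round of $[s,t]$.

- *Jackpots.* For a search of class $c$ at round $t$, let $J_t$ consist of the $\lceil1/(\varepsilon\lambda_c)\rceil$ rounds starting at $t$. These rounds end before $d+L$. If the search is executed and hits, the remaining rounds of $J_t$ are *busy*, and we pull its arm in those that are not reserved.

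  Let $m_t$ be the sum of the rates $\lambda_c$ over all jackpot searches $t'\le t$ with $t\in J_{t'}$. The search at $t$ is *spoiled* if $m_t>\delta^{-2}$.

**The proxy is simulated exactly.** Let $Z$ consist of the offset and the real marks of the jackpots. Let $\Xi$ be the trajectory of the proxy, including its coins and the marks it generates.

Given $Z$, each transition uses internal coins or real marks that have not been used before. The positions of these marks are determined by $Z$ and the earlier part of $\Xi$. For ordinary arms, this holds because windows are disjoint and spoiled searches are not executed. Thus $\Xi$ has the law of the proxy for every value of $Z$. In particular, $\Xi$ is independent of $Z$, and its expected reward is $V$.

Fix $\Xi$ and a round $u$. This determines which jackpot searches are assigned and unspoiled. Among them, those with $t<u$ and $u\in J_t$ have total rate at most $\delta^{-2}$, as one sees by considering $m_t$ at the last one. Each hits with probability at most $\pi_i\le2W\delta^4\lambda_c$. So $u$ is busy with probability at most $2W\delta^2\le\varepsilon^5$, and

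$$\mathbb P(u\text{ is withheld}\mid\Xi)\le\rho:=6\varepsilon^5. \tag{6}$$

**Few searches overflow or are spoiled.** Fix a class, whose subscript we drop, and an index. Let $F$ be the number of searches claiming this index, and let $\Delta$ be $\theta F$ minus the final value of its counter. Then $\Delta$ is a sum of martingale differences, and $\mathbb E\Delta^2=\theta(1-\theta)\mathbb EF$. The counter is at most $(1+\delta^3)\theta n$, so

$$(F-n)_+\le\Big(\delta^3n+\frac{|\Delta|}{\theta}\Big)\mathbb I\{F>n\}\le2\delta^3F+\frac{\Delta^2}{4\delta^3\theta^2n}.$$

Either $\theta=1$ or $\theta n=\delta^{-9}$, which gives $\mathbb E(F-n)_+\le3\delta^3\,\mathbb EF$. The values of $F$ sum to at most $Md$ over all classes and indices. Hence at most $3\delta d$ searches overflow in expectation.

Searches assigned to the same arm lie in distinct epochs. A backed lead that lives $\ell$ rounds therefore spoils at most $\ell/E_c+2$ searches, which is $O(1/\delta)$ in expectation. At most $2\delta^3d$ leads are created in expectation, so $O(\delta^2d)$ ordinary searches are spoiled. Finally, $\sum_tm_t\le2d/\varepsilon$, so at most $2\delta^2d/\varepsilon\le\delta d$ jackpot searches are spoiled.

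Whether a search overflows or is spoiled is decided before its outcome. Each search generates an expected proxy reward of at most $2W$, including all collections of its lead. Writing off these searches thus costs $O(\delta Wd)=O(\varepsilon d)$.

**The remaining rewards.** We compare real and proxy rewards for each kind of arm.

*Watched arms.* By (6), withheld rounds cost at most a fraction $\rho$ of the proxy reward. Otherwise, a reward is lost only if $X_i(t-D_i)=1$ and $X_i(t)=0$. By (4), this costs at most $\sum_{i\in\mathcal C}\pi_ir_i\lambda_iD_i\le2\varepsilon$ per round.

*Fast arms.* We write off the spells that start in the first round of a frame. A pull made $u$ rounds later discovers such a spell with probability at most $\pi_i(1-\lambda_i)^u$. This costs at most $W\delta^{-4}=\varepsilon H$ per frame.

Consider any other proxy reward, collected at age $g$. It is also collected in reality unless one of the following happens:

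- its round is withheld;
- the first mark of its spell was not copied;
- one of the $g$ later marks was not copied, and the real mark was a refresh.

Each mark is generated by a pull that $\Xi$ determines, and it is copied unless that pull is withheld. Real marks that were not copied are never used, so they keep their original law given $(\Xi,Z)$. By (6), the probability of failure given $\Xi$ is at most

$$2\rho(1+\lambda_ig)\le\varepsilon+\rho^2(1+\lambda_ig)^2/\varepsilon .$$

By Lemma 2, the loss is at most a fraction $\varepsilon$ of the proxy reward, plus $11W\rho^2d/\varepsilon=O(\varepsilon d)$.

*Ordinary arms.* By (6), withheld searches and collections cost at most a fraction $2\rho$ of the proxy reward. A backed lead outlives its real spell by at most $D$ rounds. By (3), this costs at most $\pi_cr_cD=w_c\lambda_cD\le4\varepsilon$ per search in expectation.

*Jackpots.* Fix $\Xi$, an unspoiled search $(c,k)$ assigned to arm $i$ at round $t$, and a round $u\in J_t$. With probability $\pi_i\varphi_c(k)(1-\lambda_c)^{u-t}$, the search hits and the spell is still running at $u$. With probability at least $1-2\rho$, round $t$ is not withheld and round $u$ is not reserved. The second event depends only on the offset and on the windows of earlier searches, so the two events are independent.

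When both occur, we collect $r_i$ at round $u$, and this round is credited to no other search. Summing over $u\in J_t$, the search earns in expectation at least

$$(1-2\rho)\big(1-e^{-1/\varepsilon}\big)\,w_c\varphi_c(k),$$

which is a fraction $1-O(\varepsilon)$ of its proxy reward.

Adding the four contributions, the real expected reward is at least $(1-O(\varepsilon))V-O(\varepsilon d)$. Every operation described above takes polynomial time. ∎

### A.5 Proof of Corollary 1

In phase $j$, pull each arm $j$ times in a row, and estimate $(\alpha_i,\beta_i)$ by the transition frequencies with add-one smoothing. If the two estimates sum to more than one, divide them by their sum. Apply Theorem 1 to the estimated instance, and run the resulting policy for $j^2$ blocks.

The estimates converge in probability as $j\to\infty$. Each $\mathrm{OPT}_T$ is continuous in the parameters, so $\mathrm{OPT}=\sup_T\mathrm{OPT}_T/T$ is lower semicontinuous. The block length is fixed, so the expected reward of a block is continuous in the parameters, uniformly over policies. Finally, given the estimates, the law of the states at the start of the $n$-th block of a phase tends to the stationary law as $n\to\infty$, uniformly in $j$.

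The expected reward per round in phase $j$ is therefore at least $(1-\varepsilon)\mathrm{OPT}-o(1)$. Exploration and the last, incomplete phase occupy $o(T)$ rounds. Since $\mathrm{OPT}_T\le T\cdot\mathrm{OPT}$, the claim follows. ∎
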